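# The Price of Limiting Overlap among Very Low Rank Variable Subsets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ordozgoiti, Pai and Kołczyńska search for groups of variables driven by a single factor. They score groups by closeness-to-rank-one (CRO), and they report overlapping groups where earlier methods report a partition. We ask how much overlap is needed.

Fix $0<\sigma<\tau<1$ and take a matrix with $n$ unit-norm columns. We want a family of column subsets, each of CRO at least $\sigma$, such that every subset of CRO at least $\tau$ has a constant fraction of its columns in one member. We show that the worst-case number of members that must share a column is $n^{\Theta(\theta)}$, with absolute constants in the exponent, where

$$\theta=\frac{1/\tau-1}{\tau/\sigma-1}\quad\text{if }\sigma\ge\tau^2,\qquad\qquad \theta=\frac{\ln(1/\tau)}{\ln(\tau/\sigma)}\quad\text{if }\sigma\le\tau^2. \tag{1}$$

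The $n$ subsets returned by their algorithm meet the requirement for every $\sigma<\tau^2$. For $\sigma>\tau^2$, there are matrices on which no family of $O(n)$ subsets does. Partitions and hierarchies can be forced down to polynomially small $\sigma$. The bounds need no complexity assumption.

**KEYWORDS:** dimensionality reduction, variable selection, overlapping clustering, lower bounds

## 1 INTRODUCTION

A group of variables is easy to interpret when one factor accounts for much of its variation. Data may contain many such groups, and a variable may belong to several of them. An exploratory method has to decide how many groups to report and how much they may intersect.

Ordozgoiti, Pai and Kołczyńska [16] argue that partitions can hide interesting groups. Their algorithms instead grow one subset around each column. For unit-norm columns, they prove that if some $k$ columns have CRO $\tau$, then their algorithm Best-k finds $k$ columns of CRO at least $2\tau-1$. They ask whether the guarantees can be improved.

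That guarantee concerns a single subset. Their motivating application to surveys asks for more, namely to uncover all the subsets driven by one factor. It is natural to ask whether one subset per column is enough for this, and whether a good partition could do as well.

**Our approach.** We formalize the exploratory goal as follows. Every reported subset must have CRO at least $\sigma$. Every subset of CRO at least $\tau$ must have a fixed fraction of its columns in one reported subset. We call such a family a *summary*. Its *overlap* is the largest number of its members that contain the same column.

**Example.** Index the variables by binary strings, and let correlations decay geometrically with Hamming distance. The variables near any given string form a good group. These groups intersect so thoroughly that any partition into coherent clusters breaks some of them into tiny pieces. Section 5.2 makes this precise.

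**Contribution.** For unit-norm columns and fixed $\tau$, we prove the following.

- For every fixed $\sigma<\tau$, the worst-case overlap of the best summary lies between $n^{\theta/36-o(1)}$ and $n^{3\theta+o(1)}$ (Theorem 1).
- The algorithm Largest of [16] returns a summary for every $\sigma<\tau^2$. For every fixed $\sigma>\tau^2$, some matrices require $n^{1+c}$ subsets, with $c>0$. Thus Largest attains the exact threshold for output of linear size (Corollary 1).
- Each step below that threshold buys less overlap: for a positive integer $q$ and $\sigma<\tau^{2q}$, overlap $O(n^{1/q}\log^2n)$ suffices (Theorem 3).
- On explicit nonnegative matrices, no partition or hierarchy yields a summary even for $\sigma=n^{-c}$, where $c>0$ depends on $\tau$ and the required fraction (Corollary 2).

## 2 BACKGROUND AND RELATED WORK

CRO was introduced by Kim and Choi [13] as a criterion for hierarchical clustering. Boutsidis et al. [8] partition columns for a related purpose. The case for overlap in [16] is made by example, and we know of no earlier bounds on the overlap that CRO requires. Work on the price of hierarchy [5] has a different benchmark, as it compares hierarchies with optimal partitions.

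Finding one good subset of $k$ unit columns is a case of sparse PCA. The analysis of column truncation by Chan et al. [9] uses a Cauchy–Schwarz argument close to our one-seed bound $\tau^2$. Our extension to several seeds is an application of Maurey's empirical method [17], and we do not regard it as a new technique. Dinur and Goldenberg [11] compute a list of centers that explains all large correlated clusters in the hypercube. Our subsets may be an arbitrarily small part of the data.

The closest tradeoffs are metric ones. Awerbuch and Peleg [6] cover all balls of a given radius by clusters whose radius is $O(q)$ times larger, with overlap $O(qn^{1/q})$. Locality-sensitive hashing improves the dependence on the radius in Euclidean space [2]. Such bounds give no positive correlation once the enlarged angular radius reaches $\pi/2$. Theorem 3 has to keep correlation alive far beyond that point. It combines a random walk argument in the spirit of [4] with an energy increment as in [12].

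Our lower bounds use expansion of the noisy hypercube, as do lower bounds for hashing [3, 14, 15]. We also use the image-size method of [1]. An added difficulty is that CRO is an average, so a reported subset can hide arbitrary columns behind a large coherent core.

## 3 PROBLEM STATEMENT

### 3.1 Notation

The matrix $A$ has $n\ge2$ columns $a_x$, all of unit norm. We write $A_S$ for the submatrix with columns in $S$, and $W=A^TA$. Column subsets are nonempty.

### 3.2 Preliminaries

**Definition 1.** *(CRO [13, 16]) The closeness-to-rank-one of a column subset $S$ is*

$$\rho(S)=\frac{\|A_S\|_2^2}{\|A_S\|_F^2}=\max_{\|z\|=1}\frac1{|S|}\sum_{x\in S}\langle z,a_x\rangle^2 .$$

A subset of high CRO can contain unrelated columns. For instance, $k$ copies of one column together with any $\lfloor(1/\tau-1)k\rfloor$ others have CRO at least $\tau$. We therefore ask to recover only a fraction of each subset.

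**Definition 2.** *(Summary) A family $\mathcal F$ of column subsets is a $(\tau,\sigma,\eta)$-summary if*

1. *$\rho(C)\ge\sigma$ for every $C\in\mathcal F$, and*
2. *for every $S$ with $\rho(S)\ge\tau$, some $C\in\mathcal F$ satisfies $|C\cap S|\ge\eta|S|$.*

*Its overlap is $\Delta=\max_x|\{C\in\mathcal F:x\in C\}|$.*

### 3.3 Formulation

**Problem 1.** *Given $0<\sigma<\tau<1$, how small can the overlap of a summary be made on every matrix with $n$ columns, with $\eta>0$ independent of $n$?*

**Theorem 1.** *Fix $0<\sigma<\tau<1$ and let $\theta$ be as in (1).*

*(a) There is $\eta=\eta(\tau,\sigma)>0$ such that every matrix with $n$ unit columns has a $(\tau,\sigma,\eta)$-summary of overlap $O(n^{3\theta}\log^2n)$.*

*(b) For every fixed $\eta>0$, there are such matrices, with $n$ arbitrarily large, on which every $(\tau,\sigma,\eta)$-summary has overlap at least $n^{\theta/36-o(1)}$.*

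Both formulas in (1) equal $1$ at $\sigma=\tau^2$. Each side of this point needs its own upper bound and its own example. We combine the four bounds in Section 5.3.

## 4 ALGORITHMS

### 4.1 Using several seeds.

We first replace the single seed column of [16] by a signed sum of $r$ columns.

> **Algorithm 1** Seeds
>
> Input: matrix $A$, integer $r\ge1$, threshold $\sigma$
>
> **for** each nonzero $z=\pm a_{x_1}\pm\dots\pm a_{x_r}$, repetitions allowed, **do**
>
> &emsp; Output $\{x:\langle z,a_x\rangle^2\ge\sigma\|z\|^2\}$ if it is nonempty

**Theorem 2.** *Let $\tau_r=r\tau^2/(1+(r-1)\tau)$. If $\sigma<\tau_r$, then Algorithm 1 outputs a $(\tau,\sigma,\tau_r-\sigma)$-summary with at most $(2n)^r$ members.*

*Proof.* Every output subset has CRO at least $\sigma$. Let $\rho=\rho(S)\ge\tau$, and let $u$ be a top unit eigenvector of $G=|S|^{-1}A_SA_S^T$. With $c_x=\langle u,a_x\rangle$, the averages of $c_xa_x$ and of $c_x^2$ over $S$ are $\rho u$ and $\rho$.

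Draw $x\in S$ with probability proportional to $|c_x|$, and put $Y=\operatorname{sgn}(c_x)a_x$. Then $\mathbb EY=bu$ with $b\ge\sqrt\rho$, because the average of $|c_x|$ is at most $\sqrt\rho$. The sum $z$ of $r$ independent copies of $Y$ satisfies

$$\mathbb E\,z^TGz\ge r^2b^2\rho,\qquad \mathbb E\|z\|^2=r+r(r-1)b^2 .$$

Hence some nonzero outcome has

$$\frac{z^TGz}{\|z\|^2}\ge\frac{rb^2\rho}{1+(r-1)b^2}\ge\tau_r .$$

The left side is the average over $S$ of the numbers $\langle z,a_x\rangle^2/\|z\|^2\in[0,1]$. So at least a fraction $\tau_r-\sigma$ of them are at least $\sigma$. □

For each seed $i$, Largest [16] sorts the columns by decreasing $W_{ij}^2$. It keeps the longest prefix whose average is at least its threshold. With threshold $\sigma$, this prefix has CRO at least $\sigma$ and contains every $j$ with $W_{ij}^2\ge\sigma$. By the case $r=1$, **Largest returns a $(\tau,\sigma,\tau^2-\sigma)$-summary whenever $\sigma<\tau^2$.**

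### 4.2 Reducing the overlap.

To reduce overlap we merge subsets along a random walk that alternates between factors and columns. It is easy to show that the walk retains some correlation on average. This is not enough, since the correlation could be carried by exactly those steps at which the walk spreads too quickly. We first refine the walk so that its correlations become predictable.

For a vector-valued function $g$ on a finite probability space and a partition $\mathcal Q$, define

$$[g]_{\mathcal Q}=\sum_{Q\in\mathcal Q}\ \max_{\|z\|\le1}\mathbb E\big(|\langle z,g\rangle|\,\mathbf 1_Q\big).$$

Splitting each cell into at most $M$ parts increases this quantity by a factor of at most $M$. We write $E_{\mathcal Q}$ for conditional expectation given the cell.

**Lemma 1.** *Let $f$ take values in the unit ball, and let $\varepsilon>0$. Every partition has a refinement $\mathcal Q$, with at most $2^{1/\varepsilon^2}$ parts per cell, such that $[f-E_{\mathcal Q}f]_{\mathcal Q}\le\varepsilon$.*

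*Proof.* While the inequality fails, split each cell in two by the sign of $Y=\langle z,f-E_{\mathcal Q}f\rangle$, where $z$ is the maximizer for that cell. On a cell $Q$, the mean of $\|E_{\mathcal Q}f\|^2$ grows by at least $\mathbb E(|Y|\mid Q)^2$. By Jensen's inequality, its overall mean grows by more than $\varepsilon^2$. This mean lies in $[0,1]$, so there are at most $1/\varepsilon^2$ rounds. □

Fix an integer $q\ge1$ and $0<\sigma<\tau^{2q}$. Choose $0<\gamma_0<\sqrt\tau$ and $\alpha\in(0,1)$ so that $\gamma=(1-\alpha)\gamma_0$ satisfies $\gamma^{4q}>\sigma$. Since $\tau_r\to\tau$, we can choose $r$ with $\tau_r>\gamma_0^2$.

Run Algorithm 1 with threshold $\gamma_0^2$. Let $V$ consist of the vectors $z/\|z\|$ that produce an output, and let $N(v)$ be the output for $v\in V$. All constants in this subsection depend only on $\tau,\sigma,q$.

**Lemma 2.** *There are a constant $\eta_0>0$ and $\Lambda=O(n^{1/q})$ with the following property. Let $\emptyset\ne V'\subseteq V$, and let $\nu_v$ be a probability distribution on $N(v)$ for each $v\in V'$. Let $D$ be a set of columns with $\sum_{v\in V'}\nu_v(D)\le\alpha|V'|$.*

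*Then there is a subset $C$, disjoint from $D$ and with $\rho(C)\ge\sigma$, such that $T=\{v\in V':\nu_v(C)\ge\eta_0\}$ is nonempty and*

$$\sum_{v\in V'}\nu_v(C)\le\Lambda|T| .$$

*Proof.* An *edge* is a pair $e=(v,x)$ with $\nu_v(x)>0$. Give it probability $\mathbb P(e)=\nu_v(x)/|V'|$. Put $f_0(e)=0$ if $x\in D$, and $f_0(e)=\operatorname{sgn}(\langle v,a_x\rangle)a_x$ otherwise. Then $\mathbb E\langle v,f_0\rangle\ge\gamma$.

Fix $s$ with $\sqrt\sigma<s<\gamma^{2q}$, and set

$$c=\frac{\gamma^{4q}-s^2}{4},\qquad \varepsilon=\frac{c\,(s-\sqrt\sigma)}{2q^2},\qquad \delta=\frac{c}{3q+2}.$$

*Step 1: partitions.* Let $\mathcal Q_{-1}$ group the edges by $v$. Let $\mathcal Q_0$ group them by $x$ and the sign of $\langle v,a_x\rangle$. Define $\varepsilon_l=\varepsilon\prod_{i=l+1}^{2q}2^{-1/\varepsilon_i^2}$, going down from $l=2q$.

For $l=1,\dots,2q$, apply Lemma 1 to $f_{l-1}$, $\mathcal Q_{l-2}$ and $\varepsilon_l$. Call the resulting partition $\mathcal Q_l$, and put $f_l=E_{\mathcal Q_l}f_{l-1}$.

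The cells of $\mathcal Q_{2q-1}$ are *factor cells*, and those of $\mathcal Q_{2q}$ are *column cells*. For a constant $M$, each $v$ has at most $M$ factor cells and each $x$ has at most $M$ column cells. Let $\mathcal R_l$ be $\mathcal Q_{2q-1}$ for odd $l$ and $\mathcal Q_{2q}$ for even $l$. Then $f_l$ is constant on the cells of $\mathcal R_l$, and the choice of $\varepsilon_l$ gives

$$[f_{l-1}-f_l]_{\mathcal R_l}\le\varepsilon. \tag{2}$$

Since $f_{l-1}$ is constant on the cells of $\mathcal Q_{l+1}$, we have

$$\mathbb E\langle f_{l+1},f_{l-1}\rangle=\mathbb E\langle f_l,f_{l-1}\rangle=\mathbb E\|f_l\|^2 .$$

By Cauchy–Schwarz, the $L^2$ norms of $f_0,f_1,\dots$ form a log-convex sequence. The first is at most $1$. The second is at least $\mathbb E\langle v,f_1\rangle=\mathbb E\langle v,f_0\rangle\ge\gamma$. Hence $\mathbb E\|f_{2q}\|^2\ge\gamma^{4q}$, and so

$$\mathbb P(\|f_{2q}\|\ge s)\ge4c. \tag{3}$$

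*Step 2: the walk stays correlated.* Draw $e_0$ from $\mathbb P$. For odd $i$, draw $e_i$ from $\mathbb P$ conditioned on the column cell of $e_{i-1}$. For even $i$, use the factor cell instead. Each $e_i$ has law $\mathbb P$.

Let $t\in\{2,4,\dots,2q\}$ and $z_t=f_t(e_0)/\|f_t(e_0)\|$, with $0/0=0$. For $1\le i\le t$, step $i$ uses the partition $\mathcal R_l$ with $l=t-i+1$. Thus $f_l(e_i)=f_l(e_{i-1})$. Conditioning on the earlier edges and applying (2) gives

$$\mathbb E|\langle z_t,f_{l-1}(e_i)-f_l(e_{i-1})\rangle|\le\varepsilon .$$

Summing over $i$, we obtain $\mathbb E\big|\langle z_t,f_0(e_t)\rangle-\|f_t(e_0)\|\big|\le t\varepsilon$.

Taking $z=f_l/\|f_l\|$ in (2) also gives $\mathbb E(\|f_l\|-\|f_{l-1}\|)_+\le\varepsilon$. Together these bounds yield

$$\mathbb E\big(\|f_{2q}(e_0)\|-\langle z_t,f_0(e_t)\rangle\big)_+\le2q\varepsilon .$$

Apply Markov's inequality to each of the $q$ values of $t$, and use (3). With probability at least $3c$,

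$$\langle z_t,f_0(e_t)\rangle\ge\sqrt\sigma\quad\text{for all }t=2,4,\dots,2q. \tag{4}$$

*Step 3: one step spreads slowly.* Let $h_i$ be the density of $e_i$ given $e_0$, relative to $\mathbb P$, and put $H_i=h_i(e_i)$. The function $h_i$ is constant on the cells used at step $i$, so also $H_i=h_i(e_{i-1})$. Each of the following $3q+2$ events has probability at most $\delta$.

- $H_1>nM/\delta$. Indeed, $1/H_1$ is the mass of the column cell of $e_0$, and there are at most $nM$ such cells.
- $H_{2q+1}<\delta$, because $\mathbb E(1/H_{2q+1})\le1$.
- For each even $t\le 2q$, $H_t/H_{t-1}>1/\delta$, because this ratio has mean at most $\mathbb Eh_t=1$.
- For each even $t\le 2q$, the factor cell of $e_t$ has less than a fraction $\delta/M$ of the mass of its $v$.
- For each even $t\le 2q$, the column cell of $e_t$ has less than a fraction $\delta/M$ of the mass of its $x$.

So with probability at least $2c$, (4) holds and none of these events occurs. In that case

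$$\prod_{t}\frac{H_t}{H_{t+1}}=\frac{H_1}{H_{2q+1}}\prod_{t}\frac{H_t}{H_{t-1}}\le nM\delta^{-q-2},$$

where $t$ runs over $2,4,\dots,2q$. One factor on the left is then at most $\Lambda_0=(nM\delta^{-q-2})^{1/q}$.

Given $t$ and $e_0$, call an edge $e$ *good* if $\langle z_t,f_0(e)\rangle\ge\sqrt\sigma$, if $h_{t+1}(e)\ge h_t(e)/\Lambda_0$, and if both of its cells have relative mass at least $\delta/M$. By averaging, we can fix $t$ and $e_0$ so that

$$\mathbb E(h_t\mathbf 1_{\rm good})\ge2c/q. \tag{5}$$

*Step 4: a level set.* Put $g(x)=\mathbb E(h_{t+1}\mid x)$ and $\Lambda_1=M\Lambda_0/\delta$. Then $\mathbb Eg=1$, and each good edge $e=(v,x)$ has $g(x)\ge h_t(e)/\Lambda_1$. For $\lambda>0$ let

$$C_\lambda=\{x\notin D:\ \langle z_t,a_x\rangle^2\ge\sigma,\ g(x)>\lambda/\Lambda_1\}.$$

Put $\eta_0=c\delta/(qM)$ and $T_\lambda=\{v\in V':\nu_v(C_\lambda)\ge\eta_0\}$.

Call a factor cell *heavy* if good edges carry at least a fraction $c/q$ of its mass. The function $h_t$ has mean $1$ and is constant on factor cells, so (5) gives $\mathbb E(h_t\mathbf 1_{\rm heavy})\ge c/q$. If $v$ has a heavy cell on which $h_t>\lambda$, the good edges of that cell show that $v\in T_\lambda$. Therefore

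$$\int_0^\infty|T_\lambda|\,d\lambda\ge\frac cq|V'|,\qquad \int_0^\infty\sum_{v\in V'}\nu_v(C_\lambda)\,d\lambda\le\Lambda_1|V'| .$$

Some $C_\lambda$ thus satisfies the claim with $\Lambda=q\Lambda_1/c$. □

**Theorem 3.** *Let $q\ge1$ be an integer and $0<\sigma<\tau^{2q}$. There is $\eta=\eta(\tau,\sigma,q)>0$ such that every matrix with $n$ unit columns has a $(\tau,\sigma,\eta)$-summary of overlap $O(n^{1/q}\log^2n)$.*

*Proof.* First fix a distribution $\nu_v$ on $N(v)$ for every $v\in V$. Say that $C$ *serves* $v$ if $\nu_v(C)\ge\eta_0$. We serve all of $V$ in phases.

A phase starts with $D=\emptyset$ and with $V'$ equal to the set of unserved vectors. While Lemma 2 applies, output its subset $C$, add $C$ to $D$, and remove $T$ from $V'$. The subsets output in one phase are disjoint.

Suppose a phase starts with $N_0$ unserved vectors and ends with $N_1>0$. At its end,

$$\alpha N_1<\sum_{v\in V'}\nu_v(D)\le\Lambda(N_0-N_1).$$

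So $N_1\le N_0/(1+\alpha/\Lambda)$. Since $|V|\le(2n)^r$, there are $O(n^{1/q}\log n)$ phases.

We repeat this procedure for $R=\lceil4\log_2n/\eta_0\rceil$ rounds, using multiplicative weights. Each $v$ keeps weights on $N(v)$, initially all $1$, and takes $\nu_v$ proportional to them. After each round, it selects a subset that served it and halves the weights of the columns in that subset.

The total weight of $v$ ends up at most $n(1-\eta_0/2)^R$. Hence each $x\in N(v)$ lies in at least $R\eta_0/2-\log_2n\ge R\eta_0/4$ of the $R$ subsets selected by $v$. By averaging, every subset of $N(v)$ has a fraction $\eta_0/4$ of its columns in one selected subset.

By Theorem 2, every $S$ with $\rho(S)\ge\tau$ has a fraction $\tau_r-\gamma_0^2$ of its columns in some $N(v)$. We thus have a summary with $\eta=(\tau_r-\gamma_0^2)\eta_0/4$. Its overlap is at most the total number of phases. □

## 5 LOWER BOUNDS

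Both examples are built on the cube $\Omega=\{\pm1\}^m$, with uniform measure $\mu$. Given an integer $1\le w\le m/2$, put $\kappa=1-2w/m$. Let $B_u$ be the set of points at Hamming distance exactly $w$ from $u$.

A *noisy copy* of $u$ flips each coordinate independently with probability $w/m$. Let $\pi_u$ be its law. The most likely number of flips is $w$. By Chebyshev's inequality, a set of at most $5\sqrt w$ values has probability at least $3/4$. Hence

$$\pi_u(B)\ge\frac1{7\sqrt w}\cdot\frac{|B\cap B_u|}{|B_u|}\qquad\text{for all }B\subseteq\Omega. \tag{6}$$

Let $h$ be binary entropy in nats, and for $t\in[0,1]$ put

$$J(t)=\ln2-h\Big(\frac{1-\sqrt t}2\Big)=\sum_{k\ge1}\frac{t^k}{2k(2k-1)} .$$

We use two classical results.

- *Mrs. Gerber's lemma [18].* Let $U$ be a random point of $\Omega$ with entropy $m(\ln2-J(t))$. Then its noisy copy has entropy at least $m(\ln2-J(\kappa^2t))$.
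- *Hypercontractivity [7].* For $B\subseteq\Omega$ and uniform $u$, we have $\mathbb E_u\,\pi_u(B)^2\le\mu(B)^{2/(1+\kappa^2)}$.

In each example, the columns are labelled by points of $\Omega$. The set $S_u$ of columns with labels in $B_u$ will have CRO at least $\tau$. For a column subset $C$, let $T_C=\{u:|C\cap S_u|\ge\eta|S_u|\}$. A summary $\mathcal F$ of overlap $\Delta$ must satisfy

$$\sum_{C\in\mathcal F}\mu(T_C)\ge1,\qquad \sum_{C\in\mathcal F}\frac{|C|}n\le\Delta. \tag{7}$$

### 5.1 Above the threshold.

**Theorem 4.** *Fix $\eta\in(0,1]$ and $0\le\beta<\sigma<\tau<1$. Put $\tau_0=\frac{\tau-\beta}{1-\beta}$ and $\sigma_0=\frac{\sigma-\beta}{1-\beta}$. For infinitely many $n$, there is a matrix with $n$ unit columns and $O(\log n)$ rows on which every $(\tau,\sigma,\eta)$-summary satisfies*

$$\log_n|\mathcal F|\ge\frac{J(\sigma_0/\tau_0)}{J(\tau_0)}-o(1),\qquad \log_n\Delta\ge\frac{J(\sigma_0/\tau_0)-J(\sigma_0)}{J(\tau_0)}-o(1).$$

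*Proof.* Let $m\to\infty$, and set

$$w=\Big\lfloor\frac{m(1-\sqrt{\tau_0})}2\Big\rfloor,\qquad p=\mu(B_u),\qquad n=\lceil m^3/p\rceil,\qquad K=np .$$

By Stirling's formula, $\ln n=mJ(\tau_0)+o(m)$. Draw $n$ independent uniform labels. The column with label $x$ is $\big(\sqrt\beta,\ \sqrt{(1-\beta)/m}\;x\big)$.

Consider the unit vector in the direction $\big(\sqrt\beta,\ \kappa\sqrt{(1-\beta)/m}\;u\big)$. Every column of $S_u$ has squared inner product $\beta+(1-\beta)\kappa^2\ge\tau$ with it.

*Step 1: the sample.* Let $\#B$ be the number of columns with labels in $B$. Put $B_T=\bigcup_{u\in T}B_u$ and $\xi=m^{-1/2}$. With probability $1-o(1)$,

$$\big|\#B_T-n\mu(B_T)\big|\le\xi K|T|\quad\text{for all }T\subseteq\Omega, \tag{8}$$

$$\#H\le6n\mu(H)+m^3\quad\text{for all halfspaces }H. \tag{9}$$

For (8), the mean of $\#B_T$ is at most $K|T|$. Bernstein's inequality bounds the failure probability by $2e^{-m^2|T|/3}$, and there are at most $2^{mi}$ sets $T$ of size $i$. For (9), Chernoff's bound gives failure probability at most $2^{-m^3}$, and halfspaces cut out only $2^{O(m^2)}$ subsets of $\Omega$ [10].

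Fix a sample satisfying both. In particular, every $|S_u|$ is within $\xi K$ of $K$. All estimates below are uniform in $C$.

*Step 2: coherent subsets are small.* The function $y\mapsto\ln\cosh\sqrt y$ is concave. So for unit $z$ and uniform $x$, we have $\mathbb Ee^{\lambda\langle z,x\rangle}\le\cosh(\lambda/\sqrt m)^m$. Optimizing over $\lambda$ gives

$$\mu\{x:\langle z,x\rangle\ge\sqrt{tm}\}\le e^{-mJ(t)}.$$

The Gram matrix of the columns is $\beta$ times the all-ones matrix plus $1-\beta$ times the Gram matrix of the vectors $x/\sqrt m$. Thus, if $\rho(C)\ge\sigma$, there is a unit $z$ for which $\langle z,x\rangle^2/m$ has average at least $\sigma_0$ over $C$. At least a fraction $1/m$ of these values are at least $\sigma_0-1/m$. The corresponding labels lie in two halfspaces. By (9) and $\sigma_0<\tau_0$,

$$|C|/n\le e^{-mJ(\sigma_0)+o(m)}. \tag{10}$$

*Step 3: from the sample to the cube.* Suppose $T_C\neq\emptyset$. Build $T\subseteq T_C$ greedily, adding a point $u$ whenever $\mu(B_u\setminus B_T)\ge(1-\eta/2)p$. At the end, $B=B_T$ contains at least a fraction $\eta/2$ of $B_u$ for every $u\in T_C$. Moreover,

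$$(1-\eta/2)p|T|\le\mu(B)\le p|T| .$$

By (8), at least $(1-\eta/2-\xi)K|T|$ columns have labels in $B$. Since $T\subseteq T_C$, at most $(1-\eta)(1+\xi)K|T|$ of them lie outside $C$. For large $m$, therefore,

$$|C|\ge\tfrac\eta4K|T|\ge\tfrac\eta4\,n\mu(B). \tag{11}$$

*Step 4: entropy.* Write $\mu(T_C)=e^{-mJ(t)}$ with $t\in[0,1]$. Let $U$ be uniform on $T_C$, and let $X$ be its noisy copy.

By (6), for each value of $U$, the Hamming distance from $X$ to $B$ is zero with probability at least $\eta/(14\sqrt m)$. By the bounded differences inequality, its mean is $O(\sqrt{m\log m})$. We can describe $X$ by a nearest point of $B$ and the set of coordinates in which they differ. So $X$ has entropy at most $\ln|B|+o(m)$. Mrs. Gerber's lemma and (11) now give

$$|C|/n\ge e^{-mJ(\tau_0t)-o(m)}. \tag{12}$$

For $C\in\mathcal F$, comparing (10) with (12) yields $t\ge\sigma_0/\tau_0-o(1)$. The series for $J$ shows that both $J(t)$ and $J(t)-J(\tau_0t)$ are increasing. Hence

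$$\mu(T_C)\le e^{-mJ(\sigma_0/\tau_0)+o(m)},\qquad \mu(T_C)\le\frac{|C|}n\,e^{-m(J(\sigma_0/\tau_0)-J(\sigma_0))+o(m)} .$$

Both claims follow from (7). □

**Corollary 1.** *Fix $0<\sigma<\tau<1$. If $\sigma<\tau^2$, then Largest returns a summary with at most $n$ members and $\eta=\tau^2-\sigma$. If $\sigma>\tau^2$, there is $c>0$ such that, for every fixed $\eta>0$ and infinitely many $n$, some matrix has no summary with fewer than $n^{1+c}$ members.*

*Proof.* The first claim was shown in Section 4.1. For the second, take $\beta=0$ in Theorem 4 and note that $J(\sigma/\tau)>J(\tau)$. □

### 5.2 Below the threshold.

The next bound is not asymptotic, so $\sigma$ may depend on $n$.

**Theorem 5.** *Let $n=2^m$ and $n^{-1/3}\le\sigma<\tau<1$. Suppose that*

$$w=\Big\lfloor\frac{m\ln(1/\tau)}{12\ln(1/\sigma)}\Big\rfloor\ge1 .$$

*There is a nonnegative $n\times n$ matrix with unit columns on which every $(\tau,\sigma,\eta)$-summary has overlap at least $\eta^22^{2w/3}/(49w)$.*

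*Proof.* Take a nonnegative $2\times2$ matrix whose unit columns have inner product $b=\sigma^{6/m}$. Let $A$ be its $m$-th Kronecker power. The columns are labelled by $\Omega$, and $W_{xy}=b^{d(x,y)}$, where $d$ is Hamming distance. Every $x\in S_u$ has $W_{ux}^2=b^{2w}\ge\tau$, so $\rho(S_u)\ge\tau$.

Let $\rho(C)\ge\sigma$. The top eigenvalue of a nonnegative matrix is at most its largest row sum. So for some $x$, the average of $W_{xy}$ over $y\in C$ is at least $\sigma$.

Put $k=m\ln5/(6\ln(1/\sigma))$. Then $k\ge1$, $b^k=1/5$ and $\sigma^k=5^{-m/6}$. By Jensen's inequality,

$$|C|\,\sigma^k\le\sum_{y\in\Omega}W_{xy}^k=(6/5)^m .$$

Thus $\mu(C)\le(\tfrac35\cdot5^{1/6})^m\le2^{-m/3}$.

We have $2/(1+\kappa^2)\ge2-\kappa=1+2w/m$. So (6) and hypercontractivity give

$$\frac{\eta^2}{49w}\,\mu(T_C)\le\mu(C)^{1+2w/m}\le2^{-2w/3}\mu(C).$$

Sum over $C\in\mathcal F$ and apply (7). □

**Corollary 2.** *For all $\tau,\eta\in(0,1)$ there is $c>0$ with the following property. For every large $n=2^m$, there is a nonnegative matrix with $n$ unit columns such that, for any partition or hierarchical clustering of its columns, some subset $S$ has $\rho(S)\ge\tau$ while every cluster containing at least $\eta|S|$ of its columns has CRO below $n^{-c}$.*

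*Proof.* Choose a positive integer $w_0$ such that $\eta^22^{2w/3}>49w$ for all $w\ge w_0$. Put $c=\min\{1/3,\ \log_2(1/\tau)/(12w_0)\}$ and $\sigma=n^{-c}$. By Theorem 5, no summary of the resulting matrix has overlap $1$.

Among the clusters of CRO at least $\sigma$, the maximal ones are disjoint. They therefore do not form a summary, and this gives the required $S$. □

This applies to any hierarchy, including the one built by the algorithm of Kim and Choi [13].

### 5.3 Combining the bounds.

*Proof of Theorem 1.* Suppose first that $\sigma\ge\tau^2$, so that $\theta\ge1$. The inequality $\sigma<\tau_r$ is equivalent to $r>\theta$. Theorem 2 with $r=\lfloor\theta\rfloor+1\le2\theta$ proves (a).

For (b), the series for $J$ gives $J(\tau_0)\le\tau_0\ln2$ and $J(t)-J(\tau_0t)\ge(1-\tau_0)t/2$. The overlap exponent in Theorem 4 is therefore at least

$$\frac{\sigma_0(1-\tau_0)}{2\tau_0^2\ln2}=\frac1{2\ln2}\cdot\frac{(\sigma-\beta)(1-\tau)}{(\tau-\beta)^2}.$$

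Take $\beta=\max\{0,2\sigma-\tau\}$. If $2\sigma\ge\tau$, the last fraction equals $\frac{1-\tau}{4(\tau-\sigma)}\ge\theta/4$. Otherwise it equals $\theta(1-\sigma/\tau)\ge\theta/2$. In both cases the exponent exceeds $\theta/6$.

Now suppose that $\sigma<\tau^2$. Then $\theta<1$ and $\sigma=\tau^{1+1/\theta}$. The integer $q=\lceil(1/\theta-1)/2\rceil$ satisfies $\sigma<\tau^{2q}$ and $1/\theta\le2q+1\le3q$. So Theorem 3 proves (a). Theorem 5 proves (b), with exponent

$$\frac{\ln(1/\tau)}{18\ln(1/\sigma)}=\frac{\theta}{18(1+\theta)}\ge\frac\theta{36}.\qquad\square$$

For weak factors the constants also match. Let $n\to\infty$ first, and then let $\sigma/\tau\to0$ and $\sigma/\tau^2\to\infty$. Theorem 2 and Theorem 4 with $\beta=0$ both give the exponent $(1+o(1))\,\sigma/\tau^2$.

## 6 CONCLUSIONS AND FUTURE WORK

We have determined, up to a constant factor in the exponent, the overlap needed to represent all subsets of high CRO among unit-norm columns. Growing one subset per column reaches every quality below $\tau^2$, and no output of linear size can guarantee a quality above it. Constant quality requires polynomial overlap in the worst case.

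The exact exponent remains open, as the constants $1/36$ and $3$ are far apart. Theorem 3 is an existence result with a very small $\eta$, and a practical algorithm with a similar overlap would be of interest. Finally, our lower bounds concern the size and overlap of the output. They do not bound the time needed to find a single good subset.
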